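# The Value of an Exact Oracle for Conservative Exploration in Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning algorithm that replaces a production policy is often required to keep its cumulative performance above a fraction $1-\alpha$ of that policy's. This requirement costs regret, partly because it has to be tested with confidence bounds. We ask what remains of the cost when the test is exact. In each round, the agent ranks up to $q$ arms, and an oracle plays the first one that truly satisfies the constraint. We determine the minimax regret of this problem in linear bandits, up to logarithmic factors, jointly in the horizon $n$, the dimension $d$, $q$ and $\alpha$. With one test per round, the constraint is free for every $\alpha\ge0$ if and only if $d\le6$. In higher dimension, about $n^{(d-6)/4}$ tests per round are necessary and sufficient. With fixed arms, a single test lowers the price of safety from $d^2/\alpha$ to $d/\alpha^{1-4/d}$. With changing arms, the full price $d^2/\alpha$ can remain.

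## Introduction

When a bandit algorithm is deployed in place of a trusted *baseline*, its early experiments may lose more reward than the owner of the system will accept. Conservative exploration limits this risk by keeping the agent's cumulative mean reward above a fraction $1-\alpha$ of the baseline's at all times. The constraint raises two separate difficulties. The agent has a small budget to spend on bad arms, and it does not know which arms it can currently afford.

The problem was introduced for multi-armed bandits by Wu et al. (2016) and for linear bandits by Kazerouni et al. (2017). With a fixed arm set, the worst-case additive price of the constraint is of order $d^2/\alpha$ (Yang et al. 2022). Other work treats constraints on realized rewards (Du, Wang, and Huang 2021), nonlinear models (Deb, Ghavamzadeh, and Banerjee 2024), and certificates for uncertain baselines (Cheng 2026). The closest paper is Garcelon et al. (2020). Its authors simulate an *oracle* algorithm that evaluates the constraint exactly, find its regret close to that of UCB, and infer that the constraint itself does little harm. They also propose to test all arms and play the most optimistic safe one, instead of testing only the optimistic arm, but do not prove a better rate for this rule. The oracle resembles a shield in reinforcement learning (Alshiekh et al. 2018). We know of no regret analysis of it.

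In this paper, we determine what the oracle is worth. We allow $q$ exact tests per round, which covers both selection rules. For $d\ge6$, $n\ge d^2$ and a baseline of constant mean, the minimax regret is, up to logarithms,

$$
d\sqrt n+\min\Big\{n(qn)^{-\frac{2}{d-2}},\ \Pi\Big\},\qquad
\Pi=\begin{cases}\dfrac d\alpha\Big(\dfrac\alpha q\Big)^{4/d}&\text{with fixed arms,}\\[2mm] d^2/\alpha&\text{with contexts.}\end{cases}
$$

In smaller dimension, regret $\widetilde O(\sqrt n)$ is attainable. We first give an algorithm for the contextual case, then one for fixed arms, and finally the matching lower bounds. The results are theoretical, and all proofs are in Appendix A.

## Conservative Contextual Linear Bandits with an Oracle

At round $t\le n$, the agent sees a set of arms $\mathcal A_t$ whose features $\phi_a^t$ form a compact subset of $\mathbb R^d$. The set contains a baseline arm $b_t$ and may depend on the past. Playing $a_t$ gives reward $\mu^t_{a_t}+\xi_t$, where $\mu_a^t=\langle\theta^\star,\phi_a^t\rangle$ and $\xi_t$ is conditionally centered and 1-subgaussian. The regret is $R(n)=\sum_{t\le n}(\max_a\mu_a^t-\mu_{a_t}^t)$.

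**Assumption 1.** $\|\theta^\star\|\le1$, $\|\phi_a^t\|\le1$, and $\mu_a^t\in[0,1]$.

**Assumption 2.** The baseline mean $\mu_{b_t}^t$ is known at round $t$ and is at least a known $\mu_l>0$.

Fix $\alpha\in[0,1)$ and put $\epsilon=\alpha\mu_l$. The *budget* is

$$Z_t=\sum_{s\le t}\big(\mu_{a_s}^s-(1-\alpha)\mu_{b_s}^s\big),$$

and the conservative constraint is $Z_t\ge0$ for all $t$.

**The Oracle.** An arm is *safe* at round $t$ if playing it would give $Z_t\ge0$. The agent submits an ordered list of at most $q$ arms. The first safe arm in the list is played, and the arms before it are *vetoed*. If no listed arm is safe, all are vetoed and $b_t$ is played. The agent observes the played arm and its reward. The constraint therefore holds surely.

**Notation.** We assume $d\ge6$, padding with zeros if necessary, and $n\ge d^2$. We write

$$p=(d-2)/2\ge2,\qquad\text{so that}\qquad d\le2.5^p.$$

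The parameter lies in $\Theta_0=\{\theta:\|\theta\|\le1,\ \langle\theta,\phi^1_{b_1}\rangle=\mu^1_{b_1}\}$, which is a ball in a space of dimension $d-1$. The *advantage* of $a\neq b_t$ under $\theta$ is $f_a^t(\theta)=\langle\theta,\phi_a^t\rangle-\mu_{b_t}^t$, and $f_{b_t}^t=0$. Let $a_t(\theta)$ maximize the advantage, and let $g_t(\theta)\in[0,1]$ be the maximum. A vetoed arm always has $f_a^t(\theta^\star)<0$.

Let $V_t=I+\sum_{s<t}\phi^s_{a_s}(\phi_{a_s}^s)^\top$, let $\widehat\theta_t$ be the ridge estimate, and define

$$\mathcal E_t=\{\theta:\|\theta-\widehat\theta_t\|_{V_t}\le\beta\},\qquad\beta=2+\sqrt{d\log(1+n)+2\log n}.$$

We use two results of Abbasi-Yadkori, Pál, and Szepesvári (2011, Thm. 2 and Lem. 11). First, the event $\mathcal G$ that $\|\theta^\star-\widehat\theta_t\|_{V_t}\le\beta-1$ for all $t\le n+1$ has probability at least $1-1/n$. Second, along any sequence of plays, the widths $\omega_t=2\beta\|\phi_{a_t}^t\|_{V_t^{-1}}$ satisfy

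$$\sum_{t\le n}\omega_t^2\le\Gamma:=8\beta^2d\log(1+n).\tag{1}$$

**Limitations of the existing rules.** The oracle algorithm of Garcelon et al. has $q=1$ and learns nothing from a veto. With fixed arms, it resubmits a bad arm until that arm is affordable, which can take $\Omega(1/\epsilon)$ rounds.

At the other extreme, suppose that the agent may list all arms in order of optimism. The optimal arm is always safe, so on $\mathcal G$ the played arm has an upper confidence bound of at least $\max_a\mu_a^t$. The regret is then at most $\sum_t\omega_t\le\sqrt{n\Gamma}$ for every $\alpha$. This rule, however, may need as many tests as there are arms.

## Conservative Exploration with Vetoes

### VetoTS

A veto excludes a halfspace of parameters, but that halfspace may contain very few of the plausible ones. VetoTS therefore samples its proposals from a distribution over parameters and measures progress by the mass that vetoes remove. As in Feel-Good Thompson Sampling (Zhang 2022), the distribution is tilted towards parameters that promise a large gain.

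**Algorithm 1 (VetoTS).** Set $x_0=\max\{160(qn)^{-1/p},d/\sqrt n\}$ and $\eta=d/(nx_0)$. Give weight one to each point of a $1/n$-net $\mathcal N\subseteq\Theta_0$ with $|\mathcal N|\le(3n)^d$. At round $t$:

1. Draw $q$ independent points from the normalized weights $P_t$.
2. Submit their arms $a_t(\theta)$ in decreasing order of $g_t(\theta)$.
3. Delete every $\theta$ with $f_a^t(\theta)>1/n$ for some vetoed $a$, and every $\theta\notin\mathcal E_{t+1}$.
4. Multiply each remaining weight by $e^{\eta g_t(\theta)}$.

If no point remains, play the baseline from then on.

### Theoretical Analysis

**Theorem 1.** *For every $\alpha\ge0$ and $q\ge1$, VetoTS satisfies*

$$\mathbb E R(n)=O\Big(\big(d\sqrt n+n(qn)^{-2/(d-2)}\big)\log^2n\Big).$$

Here and below, hidden constants are universal. For long horizons, we complement Theorem 1 with an elementary rule that does not need the oracle.

**Proposition 1.** *Let $\epsilon>0$. At round $t$, submit the arm maximizing $\max_{\theta\in\mathcal E_t}f_a^t(\theta)$ if this maximum is at least $\Gamma/(\epsilon t)$, and otherwise play the baseline. On $\mathcal G$, no veto occurs and*

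$$R(n)\le\sqrt{n\Gamma}+\Gamma(1+\log n)/\epsilon=\widetilde O(d\sqrt n+d^2/\epsilon).$$

**Discussion on the dimension.** A ball in dimension $d-1$ has about $\gamma^{-p}$ disjoint caps of height $\gamma$. Finding the cap that contains $\theta^\star$ takes about $\gamma^{-p}/q$ rounds of vetoes. Resolving a gap $\gamma$ from noisy rewards takes about $\gamma^{-2}$ rounds. For $q=1$, the search is the slower task exactly when $p>2$, that is, when $d>6$.

## Conservative Exploration with Fixed Arms

Suppose that the arms and the baseline $b$ do not change. We drop the index $t$ from $f_a$ and $g$, and take $\mu_l=\mu_b$. The agent can now use the oracle in two further ways. By saving budget before a search, it makes the caps larger. By timing the vetoes of a single arm, it measures that arm's mean without noise.

Timing is affordable only for an arm whose mean is close to the baseline's. To obtain such an arm, we use the fact behind Euclid's algorithm: repeating a losing arm until it is vetoed at least halves the budget.

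Set

$$\ell=\lceil\log_2(4n/\epsilon)\rceil,\quad z=160(\epsilon/q)^{2/d},\quad\chi=\sqrt{6\log(2n)},\quad B=\sqrt{4+12\chi^2d\ell}.$$

**Lemma 1.** *For $\Theta\subseteq\Theta_0$, $x>0$ and $\gamma\ge2^{-\ell}$, there is a list $\mathcal L(\Theta,x,\gamma)$ of at most $1+4\ell(160/\gamma)^p$ arms such that:*

*(i) each listed arm has $f_a(\theta)\ge x$ for some $\theta\in\Theta$;*

*(ii) if $\theta\in\Theta$ and $g(\theta)\ge x$, then some listed arm has $f_a(\theta)\ge x-\gamma$.*

**Algorithm 2 (VetoUCB).** Start with $\Theta=\Theta_0$, $V=I$, $[x_-,x_+]=[0,1]$ and $\bar a=b$. Repeat the following episode while $x_+-x_->1/n$, and afterwards always submit $\bar a$.

1. *Search.* Let $x=(x_-+x_+)/2$ and $\gamma=\max\{x,z\}$. If $x<z$, play $b$ for $\lceil z/\epsilon\rceil$ rounds. Submit the arms of $\mathcal L(\Theta,x,\gamma)$, $q$ per round, until some arm $a$ is played. If none is, set $x_+\leftarrow x$ and end the episode.
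2. *Certify.* Let $s=\|\phi_a\|_{V^{-1}}$. If $Bs\le(x_+-x_-)/4$, increase $x_-$ by $(x_+-x_-)/4$, set $\bar a\leftarrow a$, and end the episode.
3. *Repeat.* Submit $a$ alone until it is vetoed or has been played $\lceil s^{-2}\rceil$ times in this episode. If it is not vetoed, let $\widehat\mu$ be its average reward and go to step 5. If it is vetoed and the previous $\ell-1$ episodes were all *wasted*, go to step 4. Otherwise, declare this episode wasted and end it.
4. *Time.* Let $k=\lceil\epsilon/s\rceil$. Submit $a$ until it has been played $k+1$ more times. If these plays occur at rounds $t_0<\dots<t_k$, set $\widehat\mu=\mu_b-\epsilon(t_k-t_0)/k$.
5. *Update.* Set $\Theta\leftarrow\{\theta\in\Theta:|\langle\theta,\phi_a\rangle-\widehat\mu|\le\chi s\}$ and $V\leftarrow V+\phi_a\phi_a^\top/s^2$.

**Theorem 2.** *With fixed arms and $\epsilon>0$, VetoUCB satisfies*

$$\mathbb E R(n)=O\Big(\Big(d\sqrt n+\frac d\epsilon\Big(\frac\epsilon q\Big)^{4/d}\Big)\ell^3\Big).$$

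## Lower Bounds

**Theorem 3.** *There is a universal $c>0$ such that the following holds for every agent. The instances have standard Gaussian noise and baseline mean $\mu_l=1/4$.*

*(a) Some instance with fixed arms has*

$$\mathbb ER(n)\ge c\Big(d\sqrt n+\min\Big\{n(qn)^{-\frac2{d-2}},\ \frac{d\,(\epsilon/q)^{4/d}}{\epsilon\log(4qn)}\Big\}\Big).$$

*(b) Some instance whose arm sets depend only on the past plays has*

$$\mathbb ER(n)\ge c\Big(d\sqrt n+\min\Big\{n(qn)^{-\frac2{d-2}},\ \frac{d^2}\epsilon\Big\}\Big).$$

*For $\epsilon=0$, the second entry of each minimum is read as $+\infty$.*

The agent knows $n,d,q,\epsilon$ and can select the best applicable algorithm. Theorems 1–3 and Proposition 1 thus give the minimax rates stated in the introduction.

**Discussion on the oracle.** Fix $d$ and let $q=1$. If $d\le6$, regret $\widetilde O(\sqrt n)$ is possible even at $\alpha=0$, which supports the interpretation of Garcelon et al. If $d\ge7$, the minimax regret at $\alpha=0$ is $\widetilde\Theta(n^{(d-4)/(d-2)})$, so the constraint itself is costly. With contexts, $d\ge7$ and $n\ge\epsilon^{-(d-2)/(d-4)}$, the oracle improves on Proposition 1 by at most logarithmic factors.

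**Discussion on action selection.** For fixed $d\ge7$, testing all arms is polynomially better, for small $\alpha$, than *every* rule that tests one arm. To obtain regret $\widetilde O(\sqrt n)$ for all $\alpha$, it is necessary and sufficient to test $\widetilde\Theta(n^{(d-6)/4})$ arms per round.

## Conclusion

We separated the cost of the conservative constraint from the cost of testing it. An exact test removes the whole price in dimension at most six. In higher dimension it removes part of the price with fixed arms, and possibly none of it with contexts. Our algorithms use nets of size exponential in $d$, and the contextual lower bound uses arm sets that react to the agent. Efficient algorithms, and the optimal rate for independent random contexts, remain open.

## Appendix A: Proofs

### Proof of Theorem 1

Both algorithms rest on the next lemma. Its packing step is the argument of Dudley (1974) and Bronshtein and Ivanov (1975). Passing from independent sets to covers is familiar from feedback graphs (Alon et al. 2017).

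**Lemma 2.** *Let $0<\gamma\le2$, and let $U\subseteq\Theta_0$ be finite, with nonnegative weights $P$. Suppose that each $\theta\in U$ has an affine 1-Lipschitz function $h_\theta$ with $h_\theta(\theta)\ge\gamma$. Say that $\theta$ covers $\theta'$ if $h_\theta(\theta')>0$. Then*

$$\sum_{\theta,\theta'\in U:\ \theta\text{ covers }\theta'}P(\theta)P(\theta')\ge\frac{P(U)^2}{2(32/\gamma)^p}.$$

*Proof.* Identify $\Theta_0$ with a subset of the unit ball of $\mathbb R^m$, where $m=d-1$. Join two distinct points if either covers the other. Let $\theta_1,\dots,\theta_k$ be an independent set with $k\ge2$, and let $u_i$ be the unit vector along the gradient of $h_{\theta_i}$. Then $\langle u_i,\theta_i-\theta_j\rangle\ge\gamma$ for $j\ne i$.

Choose $s_i\ge1$ so that $y_i=\theta_i+s_iu_i$ has norm 2. Since $\|a+b\|^2\ge4\langle a,b\rangle$,

$$\|y_i-y_j\|^2\ge4\langle\theta_i-\theta_j,\ s_iu_i-s_ju_j\rangle\ge8\gamma.$$

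The open balls of radius $r=\sqrt{\gamma/2}\le1$ around the unit vectors $y_i/2$ are therefore disjoint. They lie in the shell with radii $1\pm r$, so

$$k\le\frac{(1+r)^m-(1-r)^m}{r^m}\le2m(2/r)^{m-1}\le(32/\gamma)^p.$$

By the Motzkin–Straus theorem, a graph with adjacency matrix $A$ and independence number at most $S$ satisfies $P^\top(I+A)P\ge P(U)^2/S$. The sum in the lemma is at least half of this quadratic form. ∎

We may assume $x_0<1$, since otherwise the theorem is trivial. Let $\bar g_t=\mathbb E_{P_t}g_t$. Let $X_t$ be the largest value of $g_t$ among samples whose arm is safe, or zero if there is none. Let $D_t$ be the $P_t$-mass deleted by vetoes. If no point remains, set all three to zero.

**Regret decomposition.** Take $\theta^\circ\in\mathcal N$ within $1/n$ of $\theta^\star$. No veto deletes $\theta^\circ$. On $\mathcal G$ it also stays in every $\mathcal E_t$, because $\|\theta^\circ-\theta^\star\|_{V_t}\le1$.

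Since $\eta\le1$, round $t$ multiplies the total weight by at most $1+\eta\bar g_t+\eta^2-D_t$. Comparing with the final weight of $\theta^\circ$ gives, on $\mathcal G$,

$$\sum_tg_t(\theta^\star)\le1+\frac{\log|\mathcal N|}\eta+\eta n+\sum_t\Big(\bar g_t-\frac{D_t}\eta\Big).$$

All samples lie in $\mathcal E_t$, so $X_t-f^t_{a_t}(\theta^\star)\le\omega_t$ on $\mathcal G$. By (1),

$$R(n)\le1+\frac{\log|\mathcal N|}\eta+\eta n+\sqrt{n\Gamma}+\sum_t\Big(\bar g_t-X_t-\frac{D_t}\eta\Big).\tag{2}$$

Outside $\mathcal G$, inequality (2) fails by at most $2n+n/\eta$. This adds at most $2+1/\eta$ in expectation.

**One round.** Condition on the past and on $\mathcal A_t$, and write $\bar D=\mathbb ED_t$. For $x\in(0,1]$, split the points with $g_t\ge x$ into those whose arm is safe, of mass $u$, and the remaining set $U$, of mass $v$. With $\rho=(1-u)^{q-1}$,

$$P_t(g_t\ge x)-\Pr(X_t\ge x)=\rho v-(1-\rho)(1-u-v)\le\rho v.\tag{3}$$

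Suppose that $x\ge x_0$ and $v>0$. We use Lemma 2 with $h_\theta=f^t_{a_t(\theta)}-1/n$ and margin $x/2$, and put $S=(64/x)^p$. Let $U'$ consist of the points of $U$ that are covered by a subset of $U$ of mass less than $v/(4S)$ only. The lemma, applied to $U'$, gives $P_t(U')^2/(2S)\le P_t(U')v/(4S)$. Hence $P_t(U')\le v/2$.

If no sample with $g_t\ge x$ has a safe arm, then every sample in $U$ is vetoed and deletes the points it covers. Each point of $U\setminus U'$ is thus deleted with probability at least

$$(1-u)^q-\Big(1-u-\frac v{4S}\Big)^q\ge\frac\rho2\min\Big\{1-u,\frac{qv}{4S}\Big\}\ge\frac{\rho v}2\min\Big\{1,\frac q{4S}\Big\}.$$

Here we used $1-(1-y)^q\ge\frac12\min\{1,qy\}$ and $1-u\ge v$. It follows that $\bar D\ge\frac14\rho v^2\min\{1,q/(4S)\}$, and so

$$\rho v\le2\sqrt{\bar D}+4\sqrt{S\bar D/q}.$$

Since $p\ge2$ and $d\le2.5^p$, the choice of $x_0$ gives $S/q\le(x_0/x)^2n/d$. Integrate (3) over $x$, bounding it by 1 below $x_0$ and using $\log(1/x_0)\le\frac12\log n$:

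$$\bar g_t-\mathbb EX_t\le x_0+2\sqrt{\bar D}+2x_0\log n\sqrt{n\bar D/d}.$$

Applying $a\sqrt{\bar D}\le\bar D/(2\eta)+\eta a^2/2$ twice yields

$$\bar g_t-\mathbb EX_t-\bar D/\eta\le x_0+2\eta+2x_0\log^2n.$$

Finally, $\eta n\le\sqrt n$ and $\log|\mathcal N|/\eta\le nx_0\log(3n)$. Substituting into (2) gives $\mathbb ER(n)=O(nx_0\log^2n)$. ∎

### Proof of Proposition 1

Work on $\mathcal G$ and let $\gamma_t=\Gamma/(\epsilon t)$. Suppose that no veto occurred before round $t$, and consider playing the arm submitted at $t$. Each arm submitted at a round $s\le t$ has advantage at least

$$\gamma_s-\omega_s\ge-\omega_s^2/\gamma_s\ge-\omega_s^2/\gamma_t.$$

By (1), these advantages sum to at least $-\epsilon t$, so the arm is safe. A round with a submission has regret at most $\omega_t$, and any other round has regret at most $\gamma_t$. Summing gives the claim. ∎

### Proof of Theorem 2

*Proof of Lemma 1.* Let $U$ be a maximal $\gamma/2$-separated subset of $\{\theta\in\Theta:g(\theta)\ge x\}$. Then $|U|\le(1+4/\gamma)^d\le e^{2d\ell}$. If $|U|\le1$, list $a(\theta)$ for $\theta\in U$.

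Otherwise $\gamma/2\le2$, and Lemma 2 applies to $h_\theta=f_{a(\theta)}-x+\gamma/2$. With uniform weights on the uncovered points, it shows that one of them covers at least a fraction $1/(2S)$ of them, where $S=(64/\gamma)^p$. Greedy selection therefore covers $U$ with at most $1+2S\log|U|\le1+4\ell(160/\gamma)^p$ points. Their arms satisfy (i). They satisfy (ii) because $U$ is a $\gamma/2$-net. ∎

We work on the event that the average noise over every interval of $N$ rounds is at most $\chi/\sqrt N$ in absolute value. By a union bound, it has probability at least $1-1/n$. Write $\Delta=g(\theta^\star)$.

**The measurements are valid.** The estimate in step 3 has error at most $\chi s$. For a vetoed arm, let $c_a=-f_a(\theta^\star)-\epsilon>0$. The arm is safe exactly when the budget is at least $c_a$, and playing it subtracts $c_a$. After a veto the budget is below $c_a+\epsilon$. Hence every play in step 4 leaves the budget in $[0,\epsilon)$, and

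$$|\epsilon(t_k-t_0)+kf_a(\theta^\star)|=|Z_{t_k}-Z_{t_0}|<\epsilon.$$

The estimate in step 4 thus has error below $\epsilon/k\le s$. Consequently $\theta^\star\in\Theta$ throughout.

**There are few episodes.** Each update doubles $\det V$. A completed measurement takes at most $n$ rounds, so it has $1/s\le n/\epsilon$. Hence $\det V\le(1+n^3/\epsilon^2)^d$, and there are at most $3d\ell$ updates. This gives $\|\theta-\theta^\star\|_V\le B$ on $\Theta$. By Lemma 1(i), the arm found in step 1 satisfies

$$f_a(\theta^\star)\ge x-Bs.\tag{4}$$

An episode ending in step 1 or 2 multiplies $x_+-x_-$ by at most $3/4$, so there are at most $3\ell$ such episodes. Fewer than $\ell$ consecutive episodes are wasted. The total number of episodes is at most $\ell(3d\ell+3\ell+1)\le4d\ell^2$.

**The interval is valid.** We claim that $x_-\le f_{\bar a}(\theta^\star)\le\Delta\le x_+$. Step 2 preserves this by (4). If $\Delta\ge x$, Lemma 1(ii) provides a listed arm with advantage at least $x-\gamma$. This arm is safe, since either $\gamma=x$ or the waiting period has raised the budget to at least $z$. A failed search therefore implies $\Delta<x$. In particular, the final arm $\bar a$ is always safe and contributes regret at most 1.

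**Searches are short.** We have $(160/z)^p/q=z/(160\epsilon)$ and $\gamma\ge\max\{\Delta/2,z\}$. Waiting occurs only when $\gamma=z$. Step 1 therefore lasts at most

$$3+\frac{\ell z^2}{\epsilon\gamma}\le W:=3+\frac{2\ell z^2}{\epsilon\max\{\Delta,z\}}$$

rounds, and costs at most $\Delta W+1$.

**Timing is short.** Consider the $\ell$ consecutive episodes that end with an execution of step 4. Let $Y_i$ be the budget just before the first non-baseline play of the $i$th one. Its arm has $0<c_a\le Y_i$ and is repeated until the budget equals $Y_i\bmod c_a\le Y_i/2$. Thus

$$Y_{i+1}\le Y_i/2+\epsilon(W+1).$$

Since $Y_1\le n$, the timed arm has $c_a\le Y_\ell\le\epsilon(2W+3)$. Each play in step 4 is preceded by at most $(c_a+\epsilon)/\epsilon$ baseline rounds. As $k+1\le2+\epsilon/s$ and $c_a+\epsilon\le1$, step 4 contains at most $4W+8+1/s$ baseline rounds.

**Summation.** In each episode, charge the search and up to $4W+8$ baseline rounds of step 4 separately, at total cost $\Delta(5W+8)+1$. Since $s\le1$, the number $n_e$ of other rounds is at most $6/s^2$. These rounds exist only if the test in step 2 failed, and they include baseline plays only if $f_a(\theta^\star)<0$. By (4), each costs at most

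$$\Delta-f_a(\theta^\star)\le(x_+-x_-)/2+Bs\le3Bs.$$

Together they cost at most $3B\sqrt{6n_e}$. By Cauchy–Schwarz,

$$R(n)\le3B\sqrt{24nd\ell^2}+4d\ell^2\big(\Delta(5W+8)+1\big)+1=O\big(\ell^2d\sqrt n+\ell^3dz^2/\epsilon\big).$$

The excluded event adds at most 1 in expectation. ∎

### Proof of Theorem 3

It suffices to prove the two terms of each bound separately.

**The term $d\sqrt n$.** Use the arms $(1,u)/\sqrt2$ with $\|u\|\le1$, the baseline $(1/2,0)/\sqrt2$, and the parameter $(1,v)/\sqrt2$ with $\|v\|\le1/2$. No arm is worse than the baseline, so no veto occurs.

On the unit ball of $\mathbb R^m$ with $m\le2n$, every agent has expected regret at least $m\sqrt n/(16\sqrt3)$ for some $v$ with $\|v\|^2=m^2/(48n)$ (Lattimore and Szepesvári 2020, Thm. 24.2). For $m=d-1$, that problem can simulate ours by rescaling the rewards and adding noise, and its regret is at most twice ours. This gives $\Omega(d\sqrt n)$.

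**A hidden good arm.** The remaining bounds hide the good arms in a small region, as in lower bounds for ReLU bandits (Dong, Yang, and Ma 2021). For $y,u$ in the unit ball of $\mathbb R^{d-2}$ and $\Delta\le1/8$, put

$$\theta_y=\tfrac12\big(1,y,\|y\|^2\big),\qquad\phi_b=\big(\tfrac12,0,0\big),\qquad\phi_u=\big(\tfrac12+2\Delta-\tfrac18\|u\|^2,\ \tfrac14u,\ -\tfrac18\big).$$

Assumption 1 holds, $\mu_b=1/4$, and

$$f_u(\theta_y)=\Delta-\|u-y\|^2/16.\tag{5}$$

**Part (a).** Let

$$j=\lceil p/\log(4qn)\rceil,\qquad\zeta=(\epsilon/q)^{2/d},\qquad T=\min\{n,\lfloor j\zeta/(400\epsilon)\rfloor\},$$

with $T=n$ if $\epsilon=0$. If $T=0$, then $j\zeta^2/\epsilon<400$ and the term $d\sqrt n$ suffices. Otherwise, set $\Delta=(4qT)^{-j/p}/32$. The choice of $j$ gives $\Delta>(qT)^{-1/p}/200$. For $\epsilon>0$, we also have $qT\le j\zeta^{-p}$ and $j\le2^p$. In all cases,

$$\Delta>\zeta/400\ge\epsilon T/j.\tag{6}$$

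Let $\mathcal U$ be a maximal $\sqrt{32\Delta}$-separated subset of the unit ball, so that $|\mathcal U|\ge(32\Delta)^{-p}=(4qT)^j$. Offer $b$ and the arms indexed by $\mathcal U$, and let $y\in\mathcal U$. By (5), every arm $u\ne y$ has advantage at most $-\Delta$. By (6), fewer than $j$ such plays can precede the first play of $y$ within $T$ rounds.

Fix the agent's randomness and the baseline's rewards, whose laws do not depend on $y$. A history ending with the first play of $y$ is then specified by:

- the rounds and list positions of $m+1\le j$ non-baseline plays;
- the rewards of the first $m$ of these plays.

This record determines its last arm, so it counts for at most one value of $y$. The density of each recorded reward is at most $\sup_{\mu\in[0,1]}\varphi(r-\mu)$, where $\varphi$ is the standard normal density. This envelope has integral less than 2. Therefore

$$\sum_{y\in\mathcal U}\Pr\nolimits_y(y\text{ is played by round }T)\le\sum_{m<j}(qT)^{m+1}2^m\le(2qT)^j\le|\mathcal U|/2.$$

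Some $y$ thus has $\mathbb ER(n)\ge\Delta T/2$. If $T=n$, this is $\Omega(n(qn)^{-1/p})$. Otherwise it is $\Omega(j\zeta^2/\epsilon)$, and $j\ge d/(3\log(4qn))$.

**Part (b).** We add contexts that use up the budget without causing a veto. Let $k=d-2$, $\kappa=1/200$, and

$$w=\min\Big\{\frac{(qn)^{-1/p}}{2\cdot10^6},\ \frac{k^2}{100\epsilon n}\Big\},\qquad\Delta=4w.$$

We need a lower bound of order $nw$. If $w<\epsilon$, then $w^2\le k^2/(100n)$ and the term $d\sqrt n$ suffices. So assume $w\ge\epsilon$.

For $\|u\|\le1$, define the *drain arm*

$$\psi_u=\phi_b+2w(-\kappa,\ u-u',\ 0),$$

where $u'$ is the index of the last drain arm played, initially 0. It satisfies Assumption 1 and has advantage $w(\langle u-u',y\rangle-\kappa)$. Let $N_t$ count the drain plays up to round $t$, and put $\bar Z_t=\epsilon t-\kappa wN_t$. Besides the baseline, round $t$ offers all the arms $\phi_u$ if $\bar Z_{t-1}<2w$, and all the arms $\psi_u$ otherwise. This rule keeps $\bar Z_t\ge0$, so $N_n\le\epsilon n/(\kappa w)$.

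Until some $\phi_u$ is played, the advantages telescope and $Z_t=\bar Z_t+w\langle u',y\rangle$. Every offered drain arm is then safe. When the arms $\phi_u$ are offered, $Z_{t-1}+\epsilon<\Delta$. By (5), such an arm is vetoed unless $\|u-y\|^2<128w$.

Consider the *reference process* in which every $\phi_u$ is vetoed and every $\psi_u$ is accepted. It is defined for all $y\in\mathbb R^k$. Let $E$ be the event that $\|y\|\le1$ and no submitted $\phi_u$ has $\|u-y\|^2<128w$. On $E$, the real and reference processes coincide when driven by the same randomness.

As in Rusmevichientong and Tsitsiklis (2010), we use a Gaussian prior, here $y\sim N(0,I/(400k))$. In the reference process, only drain rewards carry information about $y$. They are linear measurements along vectors of norm at most $2w$. The final posterior is therefore $N(\widehat y,\Lambda^{-1})$, with

$$\operatorname{tr}\Lambda\le400k^2+4w^2N_n\le408k^2.$$

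Its density is at most $(408k/(2\pi))^p$. A ball of radius $r$ in $\mathbb R^k$ has volume at most $(2\pi er^2/k)^p$. At most $qn$ arms are submitted, so

$$\Pr(E^c)\le\mathbb E\|y\|^2+qn(408e\cdot128w)^p\le\tfrac1{400}+0.071^2<0.01.$$

Moreover, $\operatorname{tr}\Lambda^{-1}\ge k^2/\operatorname{tr}\Lambda\ge1/408$. Hence $\mathbb E\|\widehat y\|^2\le1/400-1/408$.

Let $G_t=\|y\|-\langle u',y\rangle$, with $u'$ taken at the start of round $t$. Then $0\le G_t\le2\|y\|$. Since $\mathbb E\|y\|\ge\mathbb E\|y\|_1/\sqrt k=\sqrt{2/\pi}/20$,

$$\mathbb EG_t\ge\mathbb E\|y\|-\mathbb E\|\widehat y\|\ge0.032,\qquad\mathbb E[G_t\mathbf 1_{E^c}]\le\sqrt{4\,\mathbb E\|y\|^2\Pr(E^c)}\le0.01.$$

On $E$, the best advantage in every round is at least $w(G_t-\kappa)$, while the agent's advantages sum to at most $w$. Regret is nonnegative, so some $y$ with $\|y\|\le1$ satisfies

$$\mathbb ER(n)\ge nw(0.032-0.01-0.005)-w\ge nw/60-1.$$

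Combining this with the term $d\sqrt n$ proves (b). ∎
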